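\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\drop}{drop}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Compact Linearizations Can Have Quadratic Chv\'atal Rank over the Boolean Quadric Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the compact linearization of binary quadratic programs is compared with the standard one in terms of rounds of Chv\'atal-Gomory cuts. Two rounds applied to any compact linearization yield all standard inequalities. In the opposite direction, we show that there are equations in $n$ binary variables, with positive coefficients of $O(n)$ bits, for which every constraint of the compact linearization needs $\Omega(n^2)$ rounds. This holds even if the cuts may use all product variables, and even if one starts with complete descriptions of the Boolean quadric polytope and of the convex hull of the feasible set in the original variables. The bound is tight up to a constant factor. If all products up to any fixed degree are available, $\Omega(n^2/\log n)$ rounds can still be necessary. For a cardinality equation with right hand side $\beta$, the number of rounds is $\Theta(\min\{\beta,n-\beta\})$.
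\end{abstract}

\section{Introduction}\label{s:intro}

We are concerned with binary quadratic programs (BQPs) of the form
\begin{align*}
\min\; & \sum_{i=1}^n c_i x_i + \sum_{\{i,j\}\in P} c_{ij}y_{ij}\\
\text{s.t.}\; & \sum_{i\in A_k}\alpha^k_i x_i = \beta^k \quad(\text{or}\le\beta^k) && \text{for all } k\in K\\
& y_{ij}=x_ix_j && \text{for all } \{i,j\}\in P\\
& x\in\{0,1\}^n,
\end{align*}
where all $\alpha_i^k$ and $\beta^k$ are positive integers. We write $y_{ji}=y_{ij}$ and $y_{jj}=x_j$. The standard linearization of \citet{GW} models each product by
\begin{equation}\label{gw}
y_{ij}\ge 0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1.
\end{equation}

A \emph{compact linearization}, introduced by \citet{Liberti} for assignment constraints and extended to the programs above by \citet{Mallach}, uses the given constraints instead. Some of them are multiplied by variables $x_j$, and inequalities possibly by $1-x_j$. The resulting products are replaced by variables $y_{ij}\in[0,1]$. Mallach imposes three conditions on each product $x_ix_j$ that arises:
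\begin{itemize}
\item[(C1)] A constraint containing $x_i$ is multiplied by $x_j$.
\item[(C2)] A constraint containing $x_j$ is multiplied by $x_i$.
\item[(C3)] An equation containing one factor is multiplied by the other one, or an inequality containing one factor is multiplied by the complement of the other one.
\end{itemize}
For a single equation $\alpha^Tx=\beta$ and all $\binom n2$ products, one obtains the $n$ equations
\begin{equation}\label{cl}
\sum_{i=1}^n \alpha_i y_{ij}=\beta x_j \qquad\text{for all } j\in\{1,\dots,n\}.
\end{equation}

Mallach shows that the linear programming relaxation of a compact linearization implies~(\ref{gw}) in three special cases, all with unit coefficients and right hand sides at most two. He also describes a scenario in which it cuts off points that satisfy~(\ref{gw}). These results leave open how far apart the two linearizations can be. We answer this question for the classical measure of Chv\'atal rank.

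Call an affine function \emph{integral} if all its coefficients, including the constant, are integers. The \emph{Chv\'atal closure} of a rational polytope $R$ is
\[
R'=\{p\in R \mid f(p)\ge 0 \text{ for all integral } f \text{ with } \min\nolimits_R f>-1\}.
\]
Let $R^{(0)}=R$ and $R^{(t+1)}=(R^{(t)})'$. All these polytopes contain the integer hull $R_I$. The \emph{rank} of a constraint with respect to $R$ is the least $t$ such that it is valid for $R^{(t)}$. Product variables are treated as integer variables throughout, which is legitimate since they are integral in every feasible solution.

Our lower bounds hold for a relaxation that is much tighter than~(\ref{gw}). Let $X=\{x\in\{0,1\}^n\mid \alpha^Tx=\beta\}$. For $d\ge2$, let $L_d(x)$ be the vector of all products of between $1$ and $d$ distinct entries of $x$, and put
\[
R_d=\{p\in\conv L_d(\{0,1\}^n)\mid \text{the $x$-part of $p$ lies in } \conv X\}.
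\]
Thus $R_2$ satisfies every inequality that is valid for the Boolean quadric polytope, and every linear inequality in $x$ that is valid for $X$. The integer hull of $R_d$ is $\conv L_d(X)$.

We first show that~(\ref{gw}) has rank at most two with respect to every compact linearization (Theorem~\ref{thm:two}). The converse derivation can be far longer. For the cardinality equation $\sum_i x_i=\beta$, the equations~(\ref{cl}) have rank $\Theta(\min\{\beta,n-\beta\})$ with respect to $R_2$ (Theorem~\ref{thm:card}). Our main result is that, for suitable coefficients $\alpha_i\le 2^n$, each of them has rank $\Omega(n^2)$ with respect to $R_2$ (Theorem~\ref{thm:main}). This matches an upper bound that holds for all coefficients and already with respect to~(\ref{gw}) (Theorem~\ref{thm:upper}). For each fixed $d\ge3$, we obtain the lower bound $\Omega(n^2/\log n)$ with respect to $R_d$.

\section{Related Work on Rounding Cuts for BQPs}

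The equations~(\ref{cl}) belong to the first level of the reformulation-linearization technique of \citet{AS}, and they follow from~(\ref{gw}) and the original equation by a disjunction on $x_j$. \citet{HK} showed that Chv\'atal-Gomory cuts simulate such lift-and-project steps efficiently if coefficients are written in unary. The first bound in Theorem~\ref{thm:upper} is an elementary estimate of this kind.

For polytopes in $[0,1]^n$, \citet{ES} proved that $O(n^2\log n)$ rounds yield the integer hull. \citet{RS} constructed polytopes that need $\Omega(n^2)$ rounds, and \citet{DelPia} recently proved that $O(n^2)$ rounds always suffice. Our lower bound follows the plan of Rothvo\ss{} and Sanit\`a, which builds on \citet{CCH}: a fractional point is moved slowly towards the integer hull, and a normal vector that is hard to approximate by shorter integer vectors keeps it from being cut off. Their analysis concerns linear functions of $n$ variables. It does not cover a linearized BQP, where each integer quadratic polynomial is a potential cut. Controlling these polynomials is the main task of this paper.

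Rounding cuts in the space of products are known to be useful. \citet{BCH} showed that one round applied to~(\ref{gw}) yields the odd cycle inequalities of the Boolean quadric polytope of \citet{Padberg}. \citet{DD} studied the ranks of inequalities for unconstrained binary polynomial optimization. Rounding cuts for other classes of quadratic programs are investigated by \citet{Dey} and \citet{Wei}. We are not aware of an earlier nonconstant lower bound on the rank of~(\ref{cl}) over the Boolean quadric polytope.

Several of our tools come from other areas. Lemma~\ref{lem:junta} and its proof are essentially due to \citet{Crowston}, and the Gaussian rounding in Lemma~\ref{lem:quad} is that of \citet{Krivine}. The hard equation is defined by sparse relations that resemble the expander codes of \citet{SS}. Applying such relations to both the rows and the columns of a matrix is inspired by \citet{DSW}. We also use a determinant argument known from tensor products of lattices, see \citet{HR}.

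\section{Deriving One Linearization from the Other}

Up to two rounds of cuts, the dominance results of \citet{Mallach} extend to all programs of Sect.~\ref{s:intro}.

\begin{theorem}\label{thm:two}
Let $R$ be the linear programming relaxation of a compactly linearized BQP that satisfies (C1)--(C3). Then the inequalities~(\ref{gw}) are valid for $R^{(2)}$, for all linearized products.
\end{theorem}
\begin{proof}
Suppose that integral functions $f,g$ satisfy $f\le1$ and $f\le Mg$ on a polytope, where $M\ge1$. Combining these with weights $1-1/M$ and $1/M$ gives $f-g<1$. Hence $f\le g$ holds after one round.

By (C1), we have $\alpha_i^ky_{ij}\le\beta^kx_j$ for some $k$, so $y_{ij}\le x_j$ is valid for $R^{(1)}$. Likewise, (C2) yields $y_{ij}\le x_i$. By (C3), possibly after exchanging $i$ and $j$, there is a $k$ with $i\in A_k$ such that
\[
\sum_{h\in A_k}\alpha_h^k(x_h-y_{hj})\le\beta^k(1-x_j)
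\]
holds on $R$. In the case of an equation, this is the difference of the original and the multiplied one. All summands are nonnegative on $R^{(1)}$. The first paragraph thus applies to $f=x_i-y_{ij}$ and $g=1-x_j$.
\end{proof}

For the opposite direction, only the products with one fixed factor are needed.

\begin{theorem}\label{thm:upper}
Let $\alpha\in\Z^n_{\ge0}$, $A=\sum_i\alpha_i$, and let $\beta$ be an integer with $0<\beta<A$. Fix $j$, and let $R$ be a rational polytope in the unit cube that satisfies $\alpha^Tx=\beta$ and~(\ref{gw}) for all $i\neq j$ with $\alpha_i>0$. Then the $j$-th equation~(\ref{cl}) has rank at most $\min\{\beta,A-\beta\}$. It also has rank $O(n^2)$, independently of $\alpha$ and $\beta$.
\end{theorem}
\begin{proof}
The function $f=\sum_i\alpha_iy_{ij}$ satisfies $f\le\beta$ and $f\le Ax_j$ on $R$. Suppose that $f-tx_j\le\beta-t$ is valid for $R^{(t)}$, where $t<\beta$. We combine this inequality with $f-Ax_j\le0$, using the weights $1-\frac1{A-t}$ and $\frac1{A-t}$, and obtain $f-(t+1)x_j<\beta-t$. Rounding proves the same statement for $t+1$. Hence $f\le\beta x_j$ has rank at most $\beta$. The same argument applies to $\beta-f=\sum_i\alpha_i(x_i-y_{ij})$ and $1-x_j$, and gives $f\ge\beta x_j$.

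The unimodular map $x_i\mapsto1-x_i$, $y_{ij}\mapsto1-x_i-x_j+y_{ij}$ preserves~(\ref{gw}) and replaces $\beta$ by $A-\beta$. It also preserves~(\ref{cl}) modulo the original equation. This gives the bound $A-\beta$.

Finally, the constraints assumed in the statement define a polytope in a unit cube of dimension less than $2n$, whose integer points satisfy the $j$-th equation~(\ref{cl}). By \citet{DelPia}, every polytope in $[0,1]^{k}$ reaches its integer hull after $O(k^2)$ rounds. The cuts used remain valid for the corresponding closures of $R$.
\end{proof}

\section{Lower Bounds on the Rank of Compact Linearizations}

\subsection{Points That Survive Many Rounds}

A cut improves an integral inequality by less than one. We can therefore escape it either by moving towards a point of the integer hull at which it has a large slack, or by shrinking a set on which it varies strongly.

\begin{lemma}\label{lem:survive}
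Let $p\in R_I$, let $Z\subseteq R$ be a polytope, and let $q\in Z$. Put $\drop(f)=f(q)-\min_Zf$. Let $\Delta,\Lambda>0$, and suppose that every integral $f$ with
\[
f\ge0\text{ on }R_I,\qquad f(p)<\Delta,\qquad \drop(f)<\Lambda
\]
is nonnegative on $Z$. Then, for each integer $0\le t\le\Delta\ln(1+\Lambda/\Delta)$, the polytope $R^{(t)}$ contains $q_t=p+\kappa^t(q-p)$, where $\kappa=\Delta/(\Delta+1)$.
\end{lemma}
\begin{proof}
Let $r_0=1$ and $r_{t+1}=\kappa(r_t-1/\Lambda)$. Then $r_t=\kappa^t(1+\Delta/\Lambda)-\Delta/\Lambda$. This is nonnegative in the stated range, because $\kappa^{-t}\le e^{t/\Delta}$. Put $Z_t=q_t+r_t(Z-q)$. As long as $r_{t+1}\ge0$, we have
\[
Z_{t+1}=(1-\kappa)p+\kappa\big(q_t+(r_t-1/\Lambda)(Z-q)\big)\subseteq\conv(\{p\}\cup Z_t).
\]
We show by induction that $Z_t\subseteq R^{(t)}$. If this holds for $t$, then also $Z_{t+1}\subseteq R^{(t)}$. Let $f$ be integral with $f>-1$ on $R^{(t)}$. Then $f\ge0$ on $R_I$, and
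\[
\min_{Z_{t+1}}f=(1-\kappa)f(p)+\kappa\Big(\min_{Z_t}f+\frac{\drop(f)}\Lambda\Big)
\ge\kappa\Big(\frac{f(p)}\Delta+\frac{\drop(f)}\Lambda-1\Big).
\]
The right hand side is nonnegative if $f(p)\ge\Delta$ or $\drop(f)\ge\Lambda$. Otherwise, the assumption gives $f\ge0$ on $\conv(\{p\}\cup Z)$, which contains $Z_{t+1}$.
\end{proof}

Integrality enters through the following estimate.

\begin{lemma}[cf.\ \citealp{Crowston}]\label{lem:junta}
Let $\psi$ be a multilinear polynomial of degree at most $d$ with constant term $\psi_0$, in which exactly $r$ variables occur. If all its other nonzero coefficients have absolute value at least $\mu$, then $\psi(s)\le\psi_0-\mu r/(2d)$ for some vector $s$ with entries $\pm1$.
\end{lemma}
\begin{proof}
Regard the nonconstant monomials of $\psi$ as vectors over $\mathbb F_2$. A random element of their span has expected weight $r/2$. Write an element of weight at least $r/2$ as a sum of as few monomials of $\psi$ as possible, say $\ell$. Then $\ell\ge r/(2d)$. By minimality, these $\ell$ monomials are linearly independent, and no sum of two or more of them is a monomial of $\psi$. Choose $s$ uniformly among the sign vectors for which the corresponding $\ell$ terms of $\psi$ are negative. All other nonconstant terms then have mean zero.
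\end{proof}

\subsection{\lq Multiple Selection\rq\ Equations}

The equations for which \citet{Mallach} proves dominance select one or two variables. We can now determine the order of the rank for any number of selected variables.

\begin{theorem}\label{thm:card}
For the equation $\sum_{i=1}^nx_i=\beta$ with $0<\beta<n$, let $b=\min\{\beta,n-\beta\}$. Then each equation~(\ref{cl}) has rank at least $b/16$ and at most $b$ with respect to $R_2$.
\end{theorem}
\begin{proof}
The upper bound is part of Theorem~\ref{thm:upper}. For the lower bound, fix $j$ and a set $J\ni j$ of $2b$ indices. Outside $J$, fix $\beta-b$ variables to one and the others to zero. For $s\in\{\pm1\}^J$, define $x(s)$ by $x_i=(1+s_i)/2$ on $J$, and let $\pi(s)$ be the midpoint of $L_2(x(s))$ and $L_2(x(-s))$.

If $\sum_is_i=0$, then $\pi(s)$ lies in the integer hull. All points $\pi(s)$ have the same $x$-part, so all of them lie in $R_2$. Let $Z$ be their convex hull, $q$ their average, and $p$ any point of the integer hull.

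Let $f$ be integral and nonnegative on the integer hull. Then $f(\pi(s))$ is a multilinear quadratic polynomial in $s$ with constant term $f(q)$ and coefficients in $\frac14\Z$. If $\drop(f)<b/16$, it involves fewer than $b$ variables by Lemma~\ref{lem:junta}. Every assignment to these extends to one with $\sum_is_i=0$, so $f\ge0$ on $Z$.

Lemma~\ref{lem:survive} thus applies with $\Lambda=b/16$ and arbitrarily large $\Delta$, and hence to every $t<b/16$. The function $\sum_iy_{ij}-\beta x_j$ equals $0$ at $p$ and $1/4$ at $q$. It is therefore positive at $q_t$.
\end{proof}

\section{Obtaining an Equation of Quadratic Rank}

This section is devoted to the main result.

\begin{theorem}\label{thm:main}
For every fixed $d\ge2$, there is a constant $c_d>0$ such that the following holds for all sufficiently large multiples $n$ of $192d$. There is a feasible equation $\alpha^Tx=\beta$ with integers $1\le\alpha_i\le2^n$ such that $R_d^{(t)}$ contains a point with
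\[
\sum_{i=1}^n\alpha_iy_{ij}>\beta x_j\qquad\text{for all } j\in\{1,\dots,n\}
\]
whenever $t\le c_2n^2$ in case $d=2$, and whenever $t\le c_dn^2/\log n$ in case $d\ge3$.
\end{theorem}

For $d=2$, we shall apply Lemma~\ref{lem:survive} with $\Delta$ linear and $\Lambda$ exponential in $n$. This requires a gap: if a valid integer polynomial has a mean below $\Delta$ on $X$, its coefficients should be either polynomially bounded or exponentially large. The difficulty is that Lemma~\ref{lem:junta} relies on integrality, which is lost when real multiples of the equations~(\ref{cl}) are subtracted. We therefore choose $\alpha$ such that $X$ has many sparse exchange directions, along which integrality can be used directly.

Throughout, $d$ is fixed, $m$ is sufficiently large, and $\gamma=2^{-22}$. For vectors, matrices and arrays, $\|\cdot\|_1$ is the sum of the absolute values of all entries. The sum of the singular values of a matrix is denoted by $\|\cdot\|_*$. For a polynomial, $\|\cdot\|$ is the sum of the absolute values of its nonconstant coefficients.

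\subsection{Coefficients Defined by Sparse Relations}

\begin{lemma}\label{lem:H}
There is a matrix $H\in\Z^{6m\times3m}$ with the following properties.
\begin{itemize}
\item[(H1)] Its columns have $1$-norm at most $32$ and its rows have $1$-norm at most $47$. Moreover, $Ha=0$ for an integer vector $a$ with $1\le a_i\le2^{7m}$.
\item[(H2)] If $v\in\R^{3m}$ and $|\supp v|\le\gamma m$, then $|\supp v|\le|\supp Hv|$ and $\|v\|_1\le5\|Hv\|_1$.
\item[(H3)] Let $v\in\Z^{3m}$ have fewer than $m/2$ entries of absolute value above $2^{m/4}$. If
\[
\|Hv\|_1\le\frac m{64}\qquad\text{or}\qquad|\supp Hv|\cdot\log_2(1+2\|Hv\|_1)\le\frac m{64},
\]
then $\|v\|_1\le5\|Hv\|_1$.
\end{itemize}
\end{lemma}
\begin{proof}
By \citet{Bollobas}, there is an $8$-regular graph $\Gamma$ on $\{1,\dots,m\}$ in which every set of $\ell\le m/2$ vertices is left by at least $\ell$ edges. We shall choose $b\in\{1,2\}^m$ and permutations $\varphi_1,\dots,\varphi_{24}$ of $\{1,\dots,m\}$ below. Write $v=(u,u',u'')$ with three blocks of length $m$, put $u'_{m+1}=0$, and define $Hv=(\sigma,\sigma',\sigma'')$ by
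\begin{align*}
\sigma_{ij}&=u_i-u_j &&\text{for all edges } ij \text{ of } \Gamma,\ i<j,\\
\sigma'_i&=2u'_i-u'_{i+1}-b_iu_i &&\text{for all } 1\le i\le m,\\
\sigma''_i&=24u''_{\varphi_1(i)}-\sum_{h=2}^{8}u''_{\varphi_h(i)}-\sum_{h=9}^{16}u'_{\varphi_h(i)}-\sum_{h=17}^{24}u_{\varphi_h(i)} &&\text{for all } 1\le i\le m.
\end{align*}

\emph{Property (H1).} The norm bounds can be read off. Set all $u_i=1$. Then $\sigma'=0$ determines $u'\in(0,2]^m$, with common denominator $2^m$. The system $\sigma''=0$ is a contraction with nonnegative coefficients, and determines $u''\in(0,2]^m$. Its determinant is at most $31^m$ in absolute value. Clearing denominators gives $a$ with $1\le a_i\le2\cdot62^m$.

\emph{A norm estimate.} Let $\lambda$ be an entry of $u$ that is a median of $u$. Applying the expansion of $\Gamma$ to the level sets of $u$ above and below $\lambda$, we obtain
\begin{equation}\label{median}
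\sum_i|u_i-\lambda|\le\|\sigma\|_1\qquad\text{and}\qquad|\{i\mid u_i\ne\lambda\}|\le2|\supp\sigma|.
\end{equation}
The other two blocks of rows give
\[
\|u'\|_1\le2\|u\|_1+\|\sigma'\|_1\qquad\text{and}\qquad17\|u''\|_1\le8\|u\|_1+8\|u'\|_1+\|\sigma''\|_1.
\]
Together, these inequalities show that
\begin{equation}\label{stable}
\lambda=0\quad\Longrightarrow\quad\|v\|_1\le5\|Hv\|_1.
\end{equation}

\emph{Property (H2).} The second claim follows from~(\ref{stable}). For the first one, choose the permutations independently and uniformly. A set of $\ell\le\gamma m$ coordinates has $8\ell$ occurrences in the rows $\sigma''$. Reveal their rows one at a time. Each occurrence falls into a previously hit row with conditional probability at most $8\ell/(m-\ell)\le16\ell/m$. The probability that this happens at least $2\ell$ times for some such set is at most
\[
\sum_{1\le\ell\le\gamma m}\binom{3m}{\ell}2^{8\ell}\Big(\frac{16\ell}m\Big)^{2\ell}\le\sum_{\ell\ge1}(3e\,2^{16}\gamma)^\ell<1.
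\]
Fix permutations for which it happens for no set. Then at least $4\ell$ rows contain exactly one occurrence from the set. If the set is $\supp v$, these rows belong to $\supp Hv$.

\emph{Property (H3).} Let $\mathcal R$ be the set of all $\rho\in\Z^m$ with $\sum_i\log_2(1+|\rho_i|)\le m/32$. Since $\sum_{x\in\Z}(1+|x|)^{-6}<1.04<2^{1/16}$, we have
\[
|\mathcal R|\le2^{6m/32}\sum_{\rho\in\Z^m}\prod_i(1+|\rho_i|)^{-6}\le2^{m/4}.
\]
For uniformly random $b$, the number $\omega=\sum_ib_i2^{m-i}$ is uniform modulo $2^m$. For a fixed integer $\lambda\ne0$ and fixed $\rho$, the congruence
\begin{equation}\label{cong}
\lambda\omega+\sum_i\rho_i2^{m-i}\equiv0\pmod{2^m}
\end{equation}
thus has probability at most $|\lambda|2^{-m}$. As $2\cdot2^{3m/4}\cdot2^{-m}<1$, we can fix $b$ such that~(\ref{cong}) has no solution with $0<|\lambda|\le2^{m/4}$ and $\rho\in\mathcal R$.

Now let $v$ be as in (H3). The median $\lambda$ of $u$ is an integer with $|\lambda|\le2^{m/4}$. Put $\rho_i=\sigma'_i+b_i(u_i-\lambda)$. By~(\ref{median}), we have $\|\rho\|_1\le2\|Hv\|_1$ and $|\supp\rho|\le2|\supp Hv|$. Each of the two assumptions therefore gives $\rho\in\mathcal R$. The left hand side of~(\ref{cong}) equals
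\[
\sum_i2^{m-i}(2u'_i-u'_{i+1})=2^mu'_1.
\]
Hence $\lambda=0$, and~(\ref{stable}) applies.
\end{proof}

\subsection{Nonnegative Polynomials with a Small Mean}

Let $\zeta\in\Z^k$ be the sum of $d$ independent uniform vectors from $\{\pm1\}^k$, where $k$ will be clear from the context. We call a polynomial $F$ in $k$ variables \emph{admissible with mean $w$} if it has integer coefficients and degree at most $d$, if $F(\zeta)$ is always nonnegative, and if $\E F(\zeta)=w$.

\begin{lemma}\label{lem:adm}
If $F$ is admissible with mean $w$, then at most $2w$ variables occur in $F$, and $\|F\|\le C_dk^dw$ for a constant $C_d$ depending only on $d$.
\end{lemma}
\begin{proof}
Expand $F(\zeta)$ as a multilinear polynomial $\psi$ in the $dk$ signs. It has integer coefficients and constant term $w$. Each $\zeta_i$ takes $d+1$ values, so $F$ is determined by the values $F(\zeta)$. Thus, if the $i$-th variable occurs in $F$, then one of the signs forming $\zeta_i$ occurs in $\psi$, and by symmetry all $d$ of them do. The first claim follows from Lemma~\ref{lem:junta}.

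Every coefficient of $\psi$ has absolute value at most $\E|\psi|=w$. By symmetry, $\psi$ is a linear combination, with these coefficients, of $O(k^d)$ products of at most $d$ elementary symmetric polynomials, each in the signs forming one $\zeta_i$. On sign vectors, such an elementary symmetric polynomial equals a polynomial of the same degree in $\zeta_i$, with coefficients bounded in terms of $d$. Substituting these recovers $F$ and proves the second claim.
\end{proof}

More can be said in the quadratic case.

\begin{lemma}\label{lem:quad}
Let $d=2$, and let $F(\xi)=F_0+\xi^TS\xi$ be admissible with mean $w$, where $S$ is a symmetric integer matrix. Then
\begin{itemize}
\item[(a)] $S$ has at most $w$ nonzero rows,
\item[(b)] $\|S\|_*\le w$, and in particular $\sum_i|S_{ii}|\le w$,
\item[(c)] $\xi^TS\xi\ge-w$ for all $\xi\in[-1,1]^k$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s,s'\in\{\pm1\}^k$, we have
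\begin{equation}\label{expand}
0\le F(s+s')=w+2\sum_{i<j}S_{ij}(s_is_j+s'_is'_j)+2\sum_{i,j}S_{ij}s_is'_j.
\end{equation}
Each nonzero row contributes two variables. Hence (a) follows from Lemma~\ref{lem:junta} with $\mu=2$.

For (b), take an orthogonal matrix $O$ with $\sum_{i,j}S_{ij}O_{ij}=\|S\|_*$, and let $Y_{ij}=\sin(0.8\,O_{ij})$. The spectral norm is submultiplicative under entrywise products, so that of $Y$ is at most $\sinh0.8<1$. Hence there is a centered Gaussian vector with covariance matrix
\[
\begin{pmatrix}I&-Y\\-Y^T&I\end{pmatrix}.
\]
Let $(s,s')$ be its sign vector. Then $\E s_is_j=\E s'_is'_j=0$ for $i\ne j$, and $\E s_is'_j=-\frac2\pi\arcsin Y_{ij}=-\frac{1.6}\pi O_{ij}$. Taking expectations in~(\ref{expand}) gives $\frac{3.2}\pi\|S\|_*\le w$.

For (c), the right hand side of~(\ref{expand}) is multilinear, and hence nonnegative at $s=s'=\xi$. Its value there is $w+4\xi^TS\xi-2\sum_iS_{ii}\xi_i^2$. By (b), we obtain $4\xi^TS\xi\ge-3w$.
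\end{proof}

\subsection{A Gap for the Coefficients of Valid Polynomials}

We now show that a polynomial $G$ whose coefficients are not too large is controlled by its restriction to the row space of $H$. The first version works in every degree.

\begin{lemma}\label{lem:gapd}
There is a $\delta_d>0$ with the following property. Let $G$ be an integer polynomial of degree at most $d$ in $3m$ variables with $\|G\|\le2^{m/8}$. If $F(\xi)=G(H^T\xi)$ is admissible with mean $w\le\delta_dm/\log m$, then $\|G\|\le5^d\|F\|$.
\end{lemma}
\begin{proof}
Let $D$ be the set of variables that occur in $F$. By Lemma~\ref{lem:adm}, we have $|D|\le2w$ and $5^dd!\,\|F\|\le m^{d+2}$.

Fix $1\le e\le d$, and let $T_e$ be the integer array of all partial derivatives of order $e$ of $G$ at the origin. For $0\le i<e$, let $T_i$ arise from $T_e$ by applying $H$ in each of the last $e-i$ positions. By the chain rule, $T_0$ is the corresponding array for $F$. All entries of all $T_i$ have absolute value at most $47^dd!\,2^{m/8}\le2^{m/4}$.

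We claim that $\|T_i\|_1\le5^i\|T_0\|_1$, and that an entry of $T_i$ vanishes unless its last $e-i$ indices lie in $D$. This is clear for $i=0$. Suppose that it holds for $i$, and let $v$ be obtained from $T_{i+1}$ by fixing all indices except the $(i+1)$-st. Then $Hv$ is obtained from $T_i$ in the same way. Hence $|\supp Hv|\le2w$ and $\|Hv\|_1\le m^{d+2}$. For sufficiently small $\delta_d$, the second case of (H3) gives $\|v\|_1\le5\|Hv\|_1$. In particular, $v=0$ whenever $Hv=0$. This proves the claim for $i+1$.

The numbers $\|T_e\|_1$ and $\|T_0\|_1$ are $e!$ times the norms of the homogeneous parts of degree $e$ of $G$ and $F$. Summing over $e$ completes the proof.
\end{proof}

For $d=2$, the logarithm can be removed. The preceding argument does not suffice for this, because a single row of $S$ can have a $1$-norm much larger than $w$.

\begin{lemma}\label{lem:gap2}
Let $d=2$ and $G(z)=G_0+z^TMz$, where $M$ is a symmetric integer matrix with $\|M\|_1\le2^{m/8}$. If $F(\xi)=G(H^T\xi)$ is admissible with mean $w\le\gamma^2m/1000$, then $\|G\|\le25\|F\|$.
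\end{lemma}
\begin{proof}
Lemma~\ref{lem:quad} applies to $S=HMH^T$. Let $D$ be the set of nonzero rows of $S$, so that $|D|\le w$, and put
\[
V=\{v\in\R^{3m}\mid\supp Hv\subseteq D\}.
\]
For each row index $h$ of $H$, let $v_h=MH^Te_h$, where $e_h$ is the unit vector. The entries of $v_h$ are integers of absolute value at most $2^{m/4}$, and $Hv_h=Se_h$. For $h\notin D$, property (H3) thus gives $v_h=0$. Since $v_h^T$ is the $h$-th row of $HM$, all columns of $M$ lie in $V$, and so do all $v_h$.

\emph{Step 1: The sparse vectors of $V$ have a small common support.}
Call $v\in V$ sparse if $|\supp v|\le\gamma m$. By (H2), a sparse vector in fact has at most $w\le\gamma m/2$ nonzero entries. So the sparse vectors form a linear space. The union $U$ of their supports is the support of a generic one, and hence $|U|\le w$. We write $\R^U$ for the space of vectors supported in $U$, and claim the following.
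\begin{itemize}
\item[($*$)] Let $v\in V$ have integer entries of absolute value at most $2^{m/4}$ outside $U$. If $\|H(v-u)\|_1\le\gamma m/10$ for some $u\in\R^U$, then $\supp v\subseteq U$.
\end{itemize}
To see this, round the entries of $v-u$ to nearest integers. The resulting vector $\tilde v$ agrees with $v$ outside $U$, and $\|H\tilde v\|_1\le\gamma m/10+16w\le m/64$. By (H3),
\[
|\supp v|\le\|\tilde v\|_1+|U|\le\gamma m/2+81w\le\gamma m.
\]
Thus $v$ is sparse, which proves ($*$).

\emph{Step 2: We have $M_{ij}=0$ whenever $i,j\notin U$.}
Let $M'$ arise from $M$ by setting the rows and columns in $U$ to zero, and suppose that $M'$ has rank $r\ge1$. Let $\mathcal L$ be the lattice of all integer vectors in its column space. Let $\Pi$ be the orthogonal projection onto $(H\R^U)^\perp$, and define the injective linear map
\[
\Phi v=(\Pi Hv,\ \eta v),\qquad\text{where }\eta=2^{-m/4}\sqrt m.
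\]

We first show that $\|\Phi v'\|_2^2\ge\gamma^2m/600$ for every nonzero $v'\in\mathcal L$. This is clear if $v'$ has an entry of absolute value above $2^{m/4}$. Otherwise, observe that $v'$ vanishes on $U$ and agrees outside $U$ with some $v\in V$, because the columns of $M$ lie in $V$. We have $\Pi Hv'=\Pi Hv=H(v-u)$ for some $u\in\R^U$. As $\supp v\not\subseteq U$, claim ($*$) gives $\|\Pi Hv'\|_1>\gamma m/10$. This vector has $6m$ entries, so the bound follows from the Cauchy-Schwarz inequality.

Let the columns of $B$ be a basis of $\mathcal L$. Since $\mathcal L$ contains all integer vectors of its span, $B$ has an integer left inverse. Hence $M'=BWB^T$ for a nonsingular symmetric integer matrix $W$. Put $\Theta=(\Phi B)^T\Phi B$. The symmetric matrix $\Phi M'\Phi^T$ has $r$ nonzero eigenvalues, with product $\det W\det\Theta$. By Minkowski's theorem, $\Phi\mathcal L$ contains a nonzero vector of squared length at most $r(\det\Theta)^{1/r}$. The inequality of the arithmetic and geometric means and $|\det W|\ge1$ now give
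\[
\|\Phi M'\Phi^T\|_*\ge r(\det\Theta)^{1/r}\ge\gamma^2m/600.
\]

On the other hand, $\Pi H$ vanishes on $\R^U$, so the upper left block of $\Phi M'\Phi^T$ is $\Pi S\Pi$. The spectral norm of $H$ is at most $47$, and $\|M'\|_*\le\|M\|_1\le2^{m/8}$. By Lemma~\ref{lem:quad}(b),
\[
\|\Phi M'\Phi^T\|_*\le\|S\|_*+(94\eta+\eta^2)2^{m/8}\le w+1.
\]
For large $m$, the two bounds contradict each other. Thus $M'=0$.

\emph{Step 3: $M$ is supported in $U\times U$.}
Let $\xi\in[-1,1]^{6m}$ be orthogonal to $H\R^U$. Then $H^T\xi$ vanishes on $U$, so $\xi^TS\xi=0$ by Step~2. Lemma~\ref{lem:quad}(c), applied to $(\xi-e_h)/2$, gives
\[
\xi^THv_h=\xi^TSe_h\le(4w+S_{hh})/2\le5w/2.
\]
By linear programming duality, the maximum of the left hand side over all such $\xi$ equals $\min_{u\in\R^U}\|H(v_h-u)\|_1$. Hence ($*$) shows that $\supp v_h\subseteq U$ for all $h$. For $i\notin U$, this means $HMe_i=0$, and (H3) yields $Me_i=0$.

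Finally, we apply (H2) to the columns of $M$, and then to the rows $v_h^T$ of $HM$. All of these are supported in $U$, so
\[
\|G\|=\|M\|_1\le5\|HM\|_1\le25\|S\|_1=25\|F\|.\qedhere
\]
\end{proof}

\subsection{The Equation and Its Surviving Points}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=192dm$ and $g=32d$, and take $H$ and $a$ from Lemma~\ref{lem:H}. Partition the variables into $3m$ groups of size $2g$. Each variable of group $i$ receives the coefficient $a_i$, and we set $\beta=g\sum_ia_i$.

For $z\in\{-g,\dots,g\}^{3m}$, consider the binary vectors $x$ with exactly $g+z_i$ ones in group $i$, for all $i$. They satisfy $\alpha^Tx-\beta=a^Tz$. Let $\pi(z)$ be the average of $(L_d(x)+L_d(\mathbf 1-x))/2$ over these vectors. If $a^Tz=0$, then $\pi(z)$ lies in the integer hull of $R_d$. Every $\pi(z)$ has the same $x$-part as $\pi(0)$, and thus lies in $R_d$.

By (H1), the vector $H^T\zeta$ has entries in $\{-g,\dots,g\}$ and is orthogonal to $a$. With $\varepsilon=m^{-d-1}$, we define
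\[
p=\E\,\pi(H^T\zeta),\qquad q=(1-\varepsilon)p+\varepsilon\,\E\,\pi(\zeta),\qquad Z=(1-\varepsilon)p+\varepsilon\conv\{\pi(z)\}_z.
\]
Here $\zeta$ has $6m$ entries in the definition of $p$, and $3m$ entries in that of $q$. The point $p$ lies in the integer hull, and $q\in Z\subseteq R_d$.

A monomial with $k_i$ variables from group $i$ has the average
\[
\prod_i\ \prod_{h=0}^{k_i-1}\frac{g+z_i-h}{2g-h}
\]
over the vectors $x$ above, and complementing $x$ replaces $z$ by $-z$. Put $\nu=2((2g)!)^d$. For integral $f$, it follows that $G(z)=\nu f(\pi(z))$ is a polynomial of degree at most $d$ whose coefficients are even integers and which has no terms of odd degree. For $d=2$, it therefore has the form $G_0+z^TMz$ with a symmetric integer matrix $M$.

We verify the assumption of Lemma~\ref{lem:survive} for
\[
\Lambda=2^{m/9},\qquad
\Delta=\begin{cases}\gamma^2m/(1000\nu)&\text{if }d=2,\\ \delta_dm/(\nu\log m)&\text{if }d\ge3.\end{cases}
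\]
Let $f$ be integral and nonnegative on the integer hull, with $f(p)<\Delta$ and $\drop(f)<\Lambda$. The polynomial $G-\min_zG(z)$ is admissible with mean $\nu\drop(f)/\varepsilon$. By Lemma~\ref{lem:adm},
\[
\|G\|\le C_d(3m)^d\nu\Lambda/\varepsilon\le2^{m/8}.
\]
Moreover, $F(\xi)=G(H^T\xi)$ is admissible with mean $w=\nu f(p)<\nu\Delta$. We apply Lemma~\ref{lem:gap2} if $d=2$ and Lemma~\ref{lem:gapd} otherwise. Together with Lemma~\ref{lem:adm}, this gives
\[
\|G\|\le5^d\|F\|\le5^dC_d(6m)^dw.
\]
Two values of $G$ on $\{-g,\dots,g\}^{3m}$ differ by at most $2g^d\|G\|$, and $w$ is an average of such values. For large $m$, we conclude that
\[
\nu\min_Zf=(1-\varepsilon)w+\varepsilon\min_zG(z)\ge w-2\varepsilon g^d\|G\|\ge0.
\]
Lemma~\ref{lem:survive} therefore shows that $q_t\in R_d^{(t)}$ for all $t\le\Delta\ln(1+\Lambda/\Delta)$. This bound is $\Omega(n^2)$ for $d=2$, and $\Omega(n^2/\log n)$ for $d\ge3$.

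It remains to evaluate $\sum_h\alpha_hy_{hj}-\beta x_j$, which is the linearization of $(\alpha^Tx-\beta)x_j$. If $j$ belongs to group $i$, its value at $\pi(z)$ is $(a^Tz)z_i/(2g)$. Hence it vanishes at $p$ and equals $\varepsilon da_i/(2g)>0$ at $q$. It is thus positive at every $q_t$.
\end{proof}

\begin{remark}
Adding the $n$ equations~(\ref{cl}) to $R_2$ yields its integer hull at once. Indeed, together with $\alpha^Tx=\beta$ they force the linearization of $(\alpha^Tx-\beta)^2$ to vanish, and this defines the face $\conv L_2(X)$ of the Boolean quadric polytope.
\end{remark}

\section{Applications}

\subsection{Quadratic Assignment and Traveling Salesman Problems}

The two applications discussed by \citet{Mallach} lie at the low end of the scale. The linearization equations of \citet{FY} for the quadratic assignment problem stem from equations with $\beta=1$. By Theorem~\ref{thm:upper}, they hold after one round of cuts on the standard linearization of all products. The equations of \citet{FH} for the symmetric quadratic traveling salesman problem stem from degree equations with $\beta=2$, and hold after two rounds. In view of Theorem~\ref{thm:two}, each linearization of these problems is thus implied by the second closure of the other one.

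\subsection{Bisection and Quadratic Knapsack Problems}

For graph bisection on $n$ vertices, the only constraint is $\sum_ix_i=n/2$. By Theorem~\ref{thm:card}, each of its compact linearization equations needs between $n/32$ and $n/2$ rounds, even if all facets of the Boolean quadric polytope are present.

For the quadratic knapsack problem with the constraint $\alpha^Tx\le\beta$, the compact linearization of all products contains the inequalities $\sum_i\alpha_iy_{ij}\le\beta x_j$. Consider the Boolean quadric polytope together with all inequalities of the linear knapsack polytope. This relaxation contains $R_2$, and the closure operation preserves inclusions. For the coefficients of Theorem~\ref{thm:main}, each of these $n$ inequalities therefore has rank $\Omega(n^2)$ as well.

\section{Conclusion}

Measured in rounds of Chv\'atal-Gomory cuts, the relation between the two linearizations is one-sided. A compact linearization is never more than two rounds behind the standard one. It can be ahead by $\Theta(n)$ rounds for a cardinality equation, and by $\Theta(n^2)$ rounds for an equation with large coefficients, which is the largest possible order. Neither the use of all products nor a complete description of the Boolean quadric polytope changes these orders. Our hard coefficients come from a probabilistic argument, and the constants have not been optimized. For products of fixed degree $d\ge3$, a factor of $\log n$ remains between the lower and the upper bound.

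\end{document}
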